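\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{notations}{Notations}
\newtheorem{remark}{Remark}

\newcommand{\val}{\mathrm{val}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\step}{\mathrm{step}}
\newcommand{\fst}{\mathrm{first}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\hit}{\mathsf{hit}}
\newcommand{\miss}{\mathsf{miss}}
\newcommand{\Safe}{\mathit{Safe}}
\newcommand{\Rej}{\mathit{Rej}}

\title{Exact Bounded Synthesis of Supervisors for Finite Stochastic Discrete Event Systems and Games with LTL Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study bounded synthesis for finite, fully observed stochastic discrete event systems, possibly with an adversarial environment, under linear temporal logic specifications. Bounded synthesis replaces the specification by a safety condition on counters. With random transitions, this can lower the optimal satisfaction probability from one to zero for every bound. We remove this loss. The supervisor forecasts a possible next state and gives the forecast a color, and the counters react to whether the forecast comes true.
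First, we show that the resulting finite safety condition implies the specification almost surely. Its optimal probability equals that of the specification once the counter range and the number of colors reach bounds that depend only on the numbers of states of the system and of a universal co-B\"uchi automaton. The construction needs to know which transitions are possible, but it uses neither their probabilities nor Safra's determinization.
Next, we derive a permissive optimal supervisor and, for systems without an adversary, an undiscounted Q-learning method that converges to the exact optimum under persistent exploration.
Finally, we prove that the number of colors needed against an adversary is determined exactly by the parity index of the specification, and that without forecasts a sound automaton admitting all memoryless optimal supervisors can need exponentially many states.
\end{abstract}

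\section{Introduction}

Supervisory control restricts a discrete event system, by disabling controllable events, so that it meets a specification \cite{RW}. If events occur at random, the system is a stochastic discrete event system (SDES) \cite{LW}. For a specification in linear temporal logic (LTL), one then wants to maximize the satisfaction probability while leaving the system as much freedom as possible.

Safety specifications are the most convenient ones for this purpose, because any sequence of locally optimal decisions is globally optimal. \emph{Bounded synthesis} \cite{KV,SF,FJR} converts an LTL formula into a safety specification. It takes a universal co-B\"uchi automaton and allows each run at most $K$ visits to rejecting states. A subset construction with counters checks this condition, so Safra's construction is avoided. For finite non-stochastic systems, nothing is lost when $K$ is large enough.

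In \cite{OUS}, Oura, Ushio, and Sakakibara applied bounded synthesis to SDESs. They constructed and learned permissive supervisors for the bounded condition, with $K$ trading size against conservativeness. However, the conservativeness need not vanish as $K$ grows. A fair coin shows heads infinitely often with probability $1$, but it also produces arbitrarily long blocks of tails, so the bounded condition has probability $0$ for every $K$. This leaves open whether bounded synthesis can be made exact for stochastic systems.

Other reductions have different targets. For Markov decision processes (MDPs), limit-deterministic and good-for-MDP automata avoid Safra's construction \cite{CY,GFM}. They give B\"uchi objectives, and they do not in general preserve values against an adversary. In \cite{H19,Boz}, a stopping probability or a discount factor is added, and its correct choice depends on the transition probabilities. The reductions of stochastic parity games to reachability games in \cite{H20,BKZ} also add small probabilities. They approximate the value, and for LTL they require a deterministic parity automaton. In \cite{Le}, an exact translation to average rewards is given for MDPs, using a deterministic Rabin automaton and the end components of its product with the system. It is learned through a sequence of discounted problems. In \cite{CB}, undiscounted Q-learning is analyzed for reachability under a restriction on end components. Permissive strategies for non-stochastic parity games were obtained from safety games in \cite{BJW}. Templates and certificates for stochastic parity games appear in \cite{PPH,BCCKS}.

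In this paper, we give an exact bounded synthesis for SDESs and, more generally, for turn-based stochastic games. It rests on two ideas.
\begin{enumerate}
\item Before each transition, the supervisor names a possible successor and a color. Almost surely, every color that is used infinitely often has arbitrarily long streaks of correct forecasts. The safety automaton may therefore excuse a delay that is caused by a wrong forecast.
\item The values of a counter are the leaves of an ordered tree. A wrong forecast moves the counter back within a subtree selected by the color. The subset construction itself is unchanged.
\end{enumerate}
The first idea has precedents in qualitative analysis. Planners \cite{APZ} and patterns \cite{EGK} prescribe finite sequences of random outcomes. The gadget of Chatterjee, Jurdzi\'nski, and Henzinger \cite{CJH03} lets the players resolve a random move at the price of a priority. That gadget, which is the closest predecessor of our construction, reads the priorities of a given parity game and preserves almost-sure winning. Our automaton has no priorities to read, and it preserves the optimal probability. The trees are adapted from progress measures and universal trees \cite{J00,JL,CDF}.

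Our contributions, all for finite and fully observed systems, are the following.
\begin{enumerate}
\item We construct a deterministic safety automaton from a universal co-B\"uchi automaton and two integers. It is sound for all values of the integers (Theorem~\ref{thm:sound}) and exact beyond explicit bounds that do not involve the transition probabilities (Theorem~\ref{thm:exact}). Where the usual argument for non-stochastic systems gives the counter range $M$, the range $M^{1+o(1)}$ suffices here.
\item We obtain a permissive supervisor that allows only optimal behavior. With suitable forecasts, it allows every supervisor of a prescribed memory size that is optimal after each of its histories (Theorem~\ref{thm:perm}). For an SDES with known states and unknown transitions, it is enough to run undiscounted Q-learning under persistent exploration to find an optimal supervisor (Theorem~\ref{thm:rl}).
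\item We show that both additions are necessary. One color suffices for SDESs. Against an adversary, $r$ colors suffice for all systems if and only if the specification has a deterministic parity automaton with priorities $0,\dots,2r-1$ (Theorem~\ref{thm:colors}). Without forecasts, a sound automaton admitting all memoryless optimal supervisors can need exponentially many states, even for reachability (Theorem~\ref{thm:signals}).
\end{enumerate}
We do not improve the worst-case complexity of determinization-based synthesis. The gain is an exact safety formulation that can be written down without first analyzing the system.

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:fore} defines the automaton and proves soundness, and Section~\ref{sec:exact} proves exactness. Sections~\ref{sec:perm} and~\ref{sec:rl} treat permissiveness and learning. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:ex} gives an example.

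\section{Preliminaries}
\label{sec:pre}

\begin{notations}
We write $[r]=\{1,\dots,r\}$. SCC stands for strongly connected component; an SCC may be a single vertex without edges. Graphs may have parallel edges.
\end{notations}

\subsection{Stochastic Discrete Event Systems and Games}

A \emph{plant} is a tuple $D=(S,s^I,\Xi,\Lambda,P,L)$. Here $S$ is a finite set of states, $s^I$ is the initial state, and $L:S\to\Sigma$ is a labeling by a finite alphabet. At a state $s$, the supervisor picks a control pattern $\xi\in\Xi(s)$ and the environment picks a \emph{mode} $\lambda\in\Lambda(s,\xi)$. Both sets are finite and nonempty. The next state is drawn from $P(\cdot|s,\xi,\lambda)$. We call $D$ an \emph{SDES} if each $\Lambda(s,\xi)$ is a singleton. In that case $P$ is the controlled transition function of \cite{OUS}, and $\Xi(s)$ may consist of all control patterns or only the directed ones.

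A \emph{history} is a sequence $h=s_0\xi_0\lambda_0s_1\cdots s_t$ with $s_0=s^I$ whose transitions have positive probability. A \emph{play} is an infinite such sequence. A \emph{supervisor} $SV$ maps histories to patterns, and an \emph{environment} $EN$ maps a history and a pattern to a mode. For a measurable set $\psi$ of plays, let
\[
\val_{SV}(\psi)=\inf_{EN}Pr_{SV,EN}(\psi),\quad
\val(\psi)=\sup_{SV}\val_{SV}(\psi).
\]
We write $\val_{SV}(\psi|h)$ and $\val(\psi|h)$ for the same quantities when the play is forced to begin with $h$.

A supervisor is \emph{optimal} if $\val_{SV}(\psi)=\val(\psi)$. It is \emph{uniformly optimal} if $\val_{SV}(\psi|h)=\val(\psi|h)$ for each history $h$ consistent with it. In an SDES the two notions coincide, since each such history has positive probability. A supervisor has \emph{$m$ memory states} if its decision depends only on the current state and on the state of an $m$-state deterministic automaton that reads the past transitions.

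\subsection{Linear Temporal Logic and Automata}

A \emph{specification} $\varphi$ is an $\omega$-regular subset of $\Sigma^\omega$, such as the set of models of an LTL formula. We identify it with the set of plays for which $L(s_0)L(s_1)\cdots\in\varphi$.

A \emph{universal co-B\"uchi automaton} (cBA) is a tuple $B=(X,\Sigma,\delta,x^I,\Rej)$ with $\delta:X\times\Sigma\to2^X$ and $\Rej\subseteq X$. It accepts a word if each infinite run on the word visits $\Rej$ finitely often. An LTL formula has an equivalent cBA of exponential size \cite{BK}. Throughout, $B$ is a cBA for $\varphi$ and $n=|X|$.

A \emph{deterministic parity automaton} (DPA) has a priority on each state. It accepts a word if the least priority seen infinitely often is even. Let $\ind(\varphi)$ be the least $r\ge1$ such that $\varphi$ has a DPA with priorities in $\{0,\dots,2r-1\}$. DPAs occur only in our proofs, through the following known results.

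\begin{prop}
\label{prop:known}
\begin{enumerate}
\item \cite{Pit} There is a DPA for $\varphi$ with at most $2n^n n!$ states and priorities in $\{0,\dots,2n\}$. Hence $\ind(\varphi)\le n+1$.
\item \cite{Wag,NW,CM} If $\ind(\varphi)\le r$, the priorities of any DPA for $\varphi$ can be reassigned within $\{0,\dots,2r-1\}$ without changing its language. If $\ind(\varphi)>r$, there are nonempty finite words $w,u_1,\dots,u_{2r}$ such that $wu_{k_0}u_{k_1}\cdots\in\varphi$ if and only if the least index occurring infinitely often is even.
\item \cite{CJH04} Finite turn-based stochastic parity games have deterministic memoryless optimal strategies. Hence, for any plant and any DPA for $\varphi$, some optimal supervisor uses that DPA as its memory.
\end{enumerate}
\end{prop}

\section{Supervised Systems with Forecasts}
\label{sec:fore}

\subsection{Forecasts}

Fix a number $r\ge1$ of colors.

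\begin{definition}[Forecasting supervisor]
A \emph{move} at $s$ is a pair $(\xi,f)$, where $\xi\in\Xi(s)$ and $f$ assigns to each $\lambda\in\Lambda(s,\xi)$ a \emph{forecast} $(j,\hat s)\in[r]\times S$ with $P(\hat s|s,\xi,\lambda)>0$. A \emph{forecasting supervisor} maps histories to moves. It \emph{extends} the supervisor obtained by erasing its forecasts.
\end{definition}

Forecasts have no effect on the plant. Equivalently, the forecast can be made after the mode is known and before the next state is drawn. Let $(j_t,\hat s_t)$ be the forecast for the mode chosen at step $t$. The \emph{outcome} $o_t$ is $\hit$ if $s_{t+1}=\hat s_t$ and $\miss$ otherwise, and we call the step a $j_t$-hit or a $j_t$-miss. The \emph{trace} of the play is the sequence of letters $(L(s_t),j_t,o_t)$.

\begin{lemma}
\label{lem:streak}
For any forecasting supervisor and any environment, the following holds with probability $1$. For each color $j$ used infinitely often, the sequence of outcomes of the steps of color $j$ contains arbitrarily long blocks of hits.
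\end{lemma}

\begin{IEEEproof}
Let $p$ be the least positive transition probability, and fix $j$. Put $Y_k=0$ if there is a $k$-th step of color $j$ and it is a miss, and put $Y_k=1$ otherwise. Whether step $t$ is the $k$-th step of color $j$ is determined before $s_{t+1}$ is drawn. If it is, $Y_1,\dots,Y_{k-1}$ are also determined by then. Summing over $t$ gives $Pr(Y_k=0|Y_1,\dots,Y_{k-1})\le1-p$. So a block of $d$ consecutive variables consists of ones with probability at least $p^d$, conditionally on the earlier variables. Taking infinitely many disjoint blocks shows that such a block occurs almost surely, for each $d$.
\end{IEEEproof}

\subsection{Tree Counters}

An \emph{$r$-tree} is a finite ordered tree whose root has depth $0$ and whose leaves have depths between $1$ and $r+1$. Leaves are ordered from left to right, and the overflow value $\infty$ exceeds all leaves. For a leaf $c$, let $|c|$ be its depth and let $c|i$ be its ancestor of depth $i$, with $c|i=c$ if $i\ge|c|$. For a node $u$, let $\fst(u)$ be the least leaf in the subtree of $u$. Let $\nxt(u)$ be the least leaf to the right of this subtree, or $\infty$ if there is none.

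For a color $j$, an outcome $o$, and a bit $b$ that indicates a rejecting visit, define
\begin{equation}
\label{eq:step}
\step(c,j,o,b)=
\begin{cases}
c & |c|\le j,\ b=0,\\
\nxt(c) & |c|\le j,\ b=1,\\
\fst(c|j) & |c|>j,\ o=\miss,\\
\nxt(c|(j{+}1)) & |c|>j,\ o=\hit,
\end{cases}
\end{equation}
and $\step(\infty,j,o,b)=\infty$.

\begin{definition}[Safe trace]
Let $T$ be an $r$-tree, and consider a finite or infinite trace with letters $(\sigma_t,j_t,o_t)$. The \emph{counter} of a run $x_0x_1\cdots$ of $B$ on $\sigma_0\sigma_1\cdots$ starts at the least leaf $c_0$ and obeys $c_{t+1}=\step(c_t,j_t,o_t,b_t)$, where $b_t=1$ if and only if $x_{t+1}\in\Rej$. The trace is \emph{safe} if no run on a finite prefix reaches the counter value $\infty$. We write $\Safe_T$ for the event that the trace is safe.
\end{definition}

In $\val(\Safe_T)$, the supremum ranges over forecasting supervisors. An \emph{embedding} of $T'$ into $T$ is an injection $e$ that maps the root to the root, leaves to leaves, and the children of each node $u$, in order, to children of $e(u)$.

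\begin{lemma}
\label{lem:step}
\begin{enumerate}
\item $\fst(c|j)\le\step(c,j,o,b)\le\nxt(c|j)$.
\item $\step(c,j,o,b)$ is nondecreasing in $c$.
\item If $T'$ embeds into $T$, every trace that is safe for $T'$ is safe for $T$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Part 1) holds in each case of (\ref{eq:step}). For 2), the nodes $c|j$ partition the leaves into intervals, and (\ref{eq:step}) is nondecreasing on each interval. If the interval of $u$ precedes that of $u'$, then $\nxt(u)\le\fst(u')$, and 1) applies. For 3), an embedding $e$ preserves depths and ancestors. It satisfies $\fst(e(u))\le e(\fst(u))$, and $\nxt(e(u))\le e(\nxt(u))$ when $\nxt(u)\ne\infty$. By 2) and induction, the counter of a run in $T$ is at most the image of its counter in $T'$.
\end{IEEEproof}

\begin{definition}[Subset construction with tree counters]
The states of $det(B,T)$ are an unsafe sink $\bot$ and the mappings $F$ from $X$ to the leaves of $T$ and an additional least value $-1$. The initial state $F^I$ maps $x^I$ to the least leaf and all other states to $-1$. For a letter $(\sigma,j,o)$, put
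\begin{align*}
F'(x')=\max\{&\step(F(x),j,o,b)\mid\\
&F(x)\ne-1,\ x'\in\delta(x,\sigma)\},
\end{align*}
where $b$ indicates $x'\in\Rej$ and $\max\emptyset=-1$. The successor $\Delta(F,(\sigma,j,o))$ is $\bot$ if $F'$ takes the value $\infty$, and it is $F'$ otherwise.
\end{definition}

By 2) of Lemma~\ref{lem:step}, $F(x)$ is the largest counter of a run ending in $x$. So $det(B,T)$ avoids $\bot$ exactly on the safe traces. If $T$ has $K+1$ leaves, all of depth $1$, then forecasts are ignored. We recover the automaton of \cite{FJR,OUS}, except that the initial state is not counted.

\subsection{Soundness}

A safe trace may violate $\varphi$. The next theorem shows that no supervisor can make this happen with positive probability.

\begin{theorem}
\label{thm:sound}
For any plant, any $r$-tree $T$, any forecasting supervisor, and any environment, $Pr(\Safe_T\wedge\neg\varphi)=0$.
\end{theorem}

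\begin{IEEEproof}
Take a play with a safe trace and the property in Lemma~\ref{lem:streak}. Take any infinite run of $B$ on its labels, with counters $c_t$. By 1) of Lemma~\ref{lem:step}, $c_{t+1}\ge\fst(c_t|i)$ whenever $i\le j_t$. That is, the node $c_t|i$ does not move to the left at a step of color at least $i$.

Let $j$ be the least color used infinitely often. From some time on, all colors are at least $j$, and from some later time on, $c_t|j$ is a fixed node $u$.

Suppose that $u$ is not a leaf. From then on, $c_t|(j+1)$ is a child of $u$. It does not move to the left at steps of color greater than $j$, and it moves strictly to the right at each $j$-hit. So the blocks of hits among the steps of color $j$ have bounded length, which is a contradiction.

Hence $u$ is a leaf, and eventually $c_t=u$ and $|c_t|\le j\le j_t$. By (\ref{eq:step}), eventually $b_t=0$. Every infinite run thus visits $\Rej$ finitely often, and the play satisfies $\varphi$.
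\end{IEEEproof}

\section{Exact Bounded Synthesis}
\label{sec:exact}

We first fix a family of trees. Next, we equip any finite-memory supervisor with forecasts. Finally, we show that its counters do not overflow as long as its value for $\varphi$ stays positive.

\subsection{A Universal Family of Trees}

We use the halving construction of \cite{JL,CDF}, modified to allow leaves at every depth. The ordered forest $\Phi(0,k)$ is empty. For $\ell,k\ge1$, the forest $\Phi(\ell,k)$ consists of the following parts, from left to right:
\begin{itemize}
\item a copy of $\Phi(\ell-1,k)$;
\item one leaf;
\item if $k\ge2$, one node whose subtrees form $\Phi(\ell,k-1)$;
\item another copy of $\Phi(\ell-1,k)$.
\end{itemize}
For $\ell\ge1$, let $T_{\ell,r}$ be a root whose subtrees form $\Phi(\ell,r+1)$.

\begin{lemma}
\label{lem:univ}
Every $r$-tree with fewer than $2^\ell$ leaves embeds into $T_{\ell,r}$, and $T_{\ell,r}$ has fewer than $2^\ell\binom{\ell+r}{r}$ leaves.
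\end{lemma}

\begin{IEEEproof}
We show by induction that a forest with at most $k$ levels and $d<2^\ell$ leaves embeds into $\Phi(\ell,k)$. If $d>0$, take the tree that contains the $\lceil d/2\rceil$-th leaf. The forests to its left and right have fewer than $2^{\ell-1}$ leaves each, so they embed into the two copies of $\Phi(\ell-1,k)$. If the tree is a leaf, map it to the middle leaf. Otherwise map its root to the middle node and embed its subtrees into $\Phi(\ell,k-1)$.

Let $g(\ell,k)$ be one plus the number of leaves of $\Phi(\ell,k)$. Then $g(0,k)=1$, $g(\ell,1)=2^\ell$, and $g(\ell,k)\le2g(\ell-1,k)+g(\ell,k-1)$ for $\ell\ge1$ and $k\ge2$. Pascal's rule gives $g(\ell,k)\le2^\ell\binom{\ell+k-1}{k-1}$.
\end{IEEEproof}

\subsection{Choice of Forecasts}

Fix a finite-memory supervisor $SV$ and a DPA $A$ for $\varphi$. In this subsection, we assume that \emph{either $D$ is an SDES or the priorities of $A$ lie in $\{0,\dots,2r-1\}$}.

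A history consistent with $SV$ determines a triple: its last state $s_t$, the memory state, and the state of $A$ after $L(s_0)\cdots L(s_{t-1})$. Let $V$ be the set of these triples, $v^I$ the initial one, and $\Omega(v)$ the priority of the third component of $v$. The value $\val_{SV}(\varphi|h)$ depends only on the triple $v$ of $h$, and we denote it by $y(v)$. Let
\[
V^+=\{v\in V\mid y(v)>0\}.
\]

A \emph{choice} is a pair $(v,\lambda)$, where $\lambda$ is a mode available at $v$ under $SV$. Its \emph{successors} are the triples that follow with positive probability. They correspond bijectively to the possible next states of $D$. Let $H$ be the graph on $V^+$ with an edge $(v,\lambda,v')$ for each choice at $v\in V^+$ and each of its successors $v'\in V^+$. Once every choice has a forecast, every edge of $H$ has a color and an outcome.

\begin{lemma}
\label{lem:forecast}
Forecasts can be assigned to the choices so that the following holds for each $j\in[r]$. Let $C$ be a strongly connected subgraph of $H$ with at least one edge, whose least priority is odd and whose colors are all at least $j$. Then every closed walk in $C$ that contains a $j$-hit contains a $j$-miss.
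\end{lemma}

\begin{IEEEproof}
Forecasts not specified below are arbitrary.

\emph{Case 1: $D$ is an SDES.} Then $V$ is a Markov chain. Call $v$ \emph{good} if it has the least priority in a recurrent class and this priority is even. Every vertex of $V^+$ has a path to a good vertex. Use color $1$ everywhere. At each vertex of $V^+$ that is not good, forecast a successor that is closer to the good vertices. A strongly connected subgraph with a good vertex lies in the recurrent class of that vertex, so its least priority is even. Hence $C$ has no good vertex. Each hit in $C$ decreases the distance, so no nonempty closed walk in $C$ consists of hits alone.

\emph{Case 2: the priorities lie in $\{0,\dots,2r-1\}$.} An \emph{end component} is a nonempty set of choices such that all their successors are vertices of these choices and the resulting graph is strongly connected. The environment can stay in an end component and almost surely visit each of its vertices infinitely often \cite{BK}. So an end component within $V^+$ has an even least priority.

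\emph{Colors.} For $j\in[r]$, let
\[
V_j=\{v\in V^+\mid\Omega(v)\ge2j-1\}.
\]
Call a choice \emph{$j$-stable} if it belongs to an end component within $V_j$. No choice is $r$-stable, since all priorities in $V_r$ equal $2r-1$. The color of a choice is the least $j$ for which it is not $j$-stable. We have
\begin{equation}
\label{eq:color}
(v,\lambda)\text{ has color at least }j\ \Longrightarrow\ \Omega(v)\ge2j-2 .
\end{equation}
This is trivial for $j=1$. For $j\ge2$, the choice belongs to an end component whose least priority is even and at least $2j-3$.

\emph{Ranks.} Fix $j$. We define a rank $\rho_j$, which is $0$ outside $V_j$. Start with $R_1=V_j$. While $R_k\ne\emptyset$, call a choice at a vertex of $R_k$ \emph{internal} if all its successors are in $R_k$. Take a bottom SCC $C_k$ of the graph on $R_k$ formed by the internal choices. Set $\rho_j=k$ on $C_k$, and put $R_{k+1}=R_k\setminus C_k$.

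The internal choices at vertices of $C_k$, if there are any, form an end component, so they are $j$-stable. Therefore a choice of color $j$ at a vertex of $C_k$ is not internal, and it has a successor of rank less than $k$. We forecast such a successor.

Moreover, $\rho_j$ is constant on each end component within $V_j$. Indeed, let $C_k$ be the first set that meets the component. In round $k$, all choices of the component are internal. Since $C_k$ is a bottom SCC, it contains the whole component.

\emph{Conclusion.} By (\ref{eq:color}), all priorities in $C$ are at least $2j-2$. The least one is odd, so $C$ lies within $V_j$. An edge of $C$ of color greater than $j$ comes from a $j$-stable choice and preserves $\rho_j$. A $j$-hit in $C$ decreases $\rho_j$. So a closed walk with a $j$-hit must contain a $j$-miss.
\end{IEEEproof}

Let $SV'$ be the extension of $SV$ by these forecasts.

\begin{lemma}
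\label{lem:complete}
Let $2^\ell>n|V|$ and $T=T_{\ell,r}$. If $h$ is consistent with $SV$ and all triples along $h$ lie in $V^+$, then the trace of $h$ under $SV'$ is safe, and
\[
\val_{SV'}(\Safe_T|h)\ge\val_{SV}(\varphi|h).
\]
\end{lemma}

\begin{IEEEproof}
\emph{The run graph.} For each edge of $H$ from $v$ to $v'$, where $s$ is the plant state of $v$, and each $x'\in\delta(x,L(s))$, draw an edge from $(v,x)$ to $(v',x')$. It inherits the color and the outcome, and it is \emph{rejecting} if $x'\in\Rej$. Let $G$ be the part of this graph reachable from $(v^I,x^I)$.

Consider a strongly connected subgraph of $G$ with a rejecting edge. Take a walk from $(v^I,x^I)$ that eventually stays in this subgraph and traverses each of its edges infinitely often. Its label word has a run of $B$ with infinitely many rejecting visits, so $A$ rejects the word. Thus the projection of the subgraph to $H$ has an odd least priority.

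\emph{The tree.} We build a tree $T'$ whose nodes are subgraphs of $G$, such that all edges of a node of depth $j$ have color at least $j$. The root is $G$, and its children are the SCCs of $G$. A node of depth $j\ge1$ without a rejecting edge is a leaf. For any other node of depth $j\ge1$, we delete its $j$-misses and take the SCCs of the remainder as its children. Siblings are ordered topologically, so that undeleted edges between them go from left to right.

By the preceding observation and Lemma~\ref{lem:forecast}, no child of a node of depth $j\ge1$ contains a $j$-hit. So the colors in the children are at least $j+1$, as required. A node of depth $r+1$ has no edges and is a leaf. The leaves partition the vertices of $G$. Hence $T'$ is an $r$-tree with at most $n|V|$ leaves.

\emph{The invariant.} Consider an edge of $G$ with color $j$, outcome $o$, and rejecting bit $b$. Let $c$ and $c'$ be the leaves containing its source and its target. We claim that
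\begin{equation}
\label{eq:inv}
\step(c,j,o,b)\le c' .
\end{equation}
Let $u$ be the deepest node that contains the edge, and let $i\le j$ be its depth.
\begin{itemize}
\item If $u$ is a leaf, then $c=c'=u$, $|c|\le j$, and $b=0$. Equality holds in (\ref{eq:inv}).
\item If $u$ is not a leaf and the edge is an $i$-miss, the left side of (\ref{eq:inv}) is $\fst(u)\le c'$.
\item Otherwise the edge is not deleted at $u$. It leads from the child $c|(i+1)$ to a later child, so $c'\ge\nxt(c|(i+1))$. If $j=i$, the edge is a hit, and the left side equals $\nxt(c|(i+1))$. If $j>i$, the left side is at most $\nxt(c|j)\le\nxt(c|(i+1))$.
\end{itemize}

By (\ref{eq:inv}) and monotonicity, as long as the triples $v_t$ stay in $V^+$, the counter of any run $x_0\cdots x_t$ is at most the leaf containing $(v_t,x_t)$. So the trace is safe for $T'$. By Lemmas~\ref{lem:step} and~\ref{lem:univ}, it is safe for $T$.

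\emph{The probability.} Let $v$ be the last triple of $h$. Fix an environment, and let $\pi$ be the probability of staying in $V^+$ forever after $h$. Modify the environment so that, once $V^+$ is left, it holds the conditional probability of $\varphi$ below $\varepsilon$. This shows $y(v)\le\pi+\varepsilon$ for all $\varepsilon>0$. The probability of $\Safe_T$ is at least $\pi$, and hence at least $y(v)$.
\end{IEEEproof}

\subsection{Exactness}

From now on, we put
\[
M=2\,n^{n+1}\,n!\,|S|.
\]

\begin{assumption}
\label{as:r}
$D$ is an SDES, or $r\ge\ind(\varphi)$.
\end{assumption}

The assumption holds with $r=1$ for every SDES, and with $r=n+1$ for every plant.

\begin{theorem}
\label{thm:exact}
Let $T=T_{\ell,r}$. Under Assumption~\ref{as:r}, the following hold.
\begin{enumerate}
\item If $2^\ell>mM$, every supervisor $SV$ with $m$ memory states has an extension $SV'$ with $\val_{SV'}(\Safe_T)=\val_{SV}(\varphi)$.
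\item If $2^\ell>M$, then
\[
\val(\Safe_T)=\val(\varphi),
\]
and some forecasting supervisor attains this value.
\item For the least $\ell$ with $2^\ell>M$ and any $r\le n+1$, the number $K$ of leaves of $T$ satisfies $K<2M\binom{\ell+r}{r}=M^{1+o(1)}$ as $M\to\infty$. The automaton $det(B,T)$ has at most $(K+1)^n+1$ states.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
By Proposition~\ref{prop:known}, there is a DPA $A$ with at most $2n^nn!$ states that meets the assumption of the previous subsection.

For 1), Theorem~\ref{thm:sound} gives ``$\le$''. If $y(v^I)=0$, this is enough. Otherwise, since $n|V|\le mM$, Lemma~\ref{lem:complete} with $h=s^I$ gives ``$\ge$''.

For 2), Theorem~\ref{thm:sound} again gives ``$\le$''. Take an optimal supervisor whose memory is $A$. The last two components of each triple then coincide, so $n|V|\le M$, and the argument for 1) applies.

For 3), we have $2^\ell\le2M$, so Lemma~\ref{lem:univ} gives the bound on $K$. Since $\ell\ge n\log_2n$, the ratio $(n+1)/\ell$ tends to $0$ as $\ell\to\infty$. Therefore $\binom{\ell+r}{r}\le(\mathrm{e}(1+\ell/r))^r=2^{o(\ell)}$. The number of states follows from the definition of $det(B,T)$.
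\end{IEEEproof}

Thus the automaton is at most doubly exponential in an LTL formula, and polynomial in $|S|$ for a fixed formula. Since $T_{\ell,r}$ embeds into $T_{\ell+1,r}$, the safety values for $\ell=1,2,\dots$ are nondecreasing lower bounds on $\val(\varphi)$. So the method can be used incrementally, as in the non-stochastic case.

The \emph{product} $D^\otimes$ of $D$ and $det(B,T)$ has states $z=(s,F)$, an unsafe sink $\bot$, and the initial state $z^I=(s^I,F^I)$. The supervisor picks a move, the environment picks a mode, the next plant state is drawn from $P$, and $F$ is updated by $\Delta$. This is a finite stochastic safety game.

\begin{corollary}
Under Assumption~\ref{as:r} and $2^\ell>M$, we have $\val(\varphi)=1$ if and only if the supervisor can avoid $\bot$ in $D^\otimes$ when an opponent selects both the mode and a possible successor. For each $s$, the set of $F$ for which it can do so from $(s,F)$ is downward closed.
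\end{corollary}

\begin{IEEEproof}
Each history consistent with a supervisor has positive probability under some environment. So the supervisor avoids $\bot$ with probability $1$ against all environments if and only if it avoids $\bot$ on all consistent histories. Now apply 2) of Theorem~\ref{thm:exact}. The second claim holds because $\Delta$ is monotone in $F$, with $\bot$ as the greatest element.
\end{IEEEproof}

Hence almost-sure synthesis becomes a non-stochastic safety game whose winning region can be represented by antichains, as in \cite{FJR}.

\begin{remark}
The moves of $D^\otimes$ depend on which transitions are possible. Some such dependence is unavoidable. Let a state move to a goal with probability $p$ and loop otherwise. The probability of reaching the goal is $1$ for $p>0$ and $0$ for $p=0$. In contrast, the value of a fixed finite safety game whose probabilities depend continuously on $p$ is upper semicontinuous in $p$, being the infimum of its finite-horizon values.
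\end{remark}

\section{Construction of Permissive Optimal Supervisors}
\label{sec:perm}

Let $U(z)$ be the safety value of $D^\otimes$ from $z$. It satisfies $U(\bot)=0$ and the Bellman equation
\begin{equation}
\label{eq:bellman}
U(z)=\max_{(\xi,f)}\ \min_{\lambda}\ \mathbb{E}[\,U(z')\mid z,\xi,f,\lambda\,].
\end{equation}
A move is \emph{conserving} at $z$ if it attains the maximum. The permissive supervisor $SV^*$ allows exactly the conserving moves until a state with $U=0$ is visited. From then on, it allows all moves.

\begin{theorem}
\label{thm:perm}
Under Assumption~\ref{as:r} and $2^\ell>M$, the following hold.
\begin{enumerate}
\item Every forecasting supervisor that makes only moves allowed by $SV^*$ is optimal for $\varphi$.
\item If $2^\ell>mM$, every supervisor with $m$ memory states that is uniformly optimal for $\varphi$ has an extension that makes only moves allowed by $SV^*$. For an SDES, this covers every optimal supervisor with $m$ memory states.
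\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For 1), fix an environment and let $\tau$ be the first time with $U(z_\tau)=0$. By (\ref{eq:bellman}), $U(z_{\min(t,\tau)})$ is a submartingale with values in $[0,1]$. Thus $Pr(\tau>t)\ge U(z^I)$ for all $t$. It follows that $Pr(\Safe_T)\ge U(z^I)=\val(\varphi)$, and Theorem~\ref{thm:sound} gives $Pr(\varphi)\ge\val(\varphi)$.

For 2), use the extension $SV'$ from the proof of Theorem~\ref{thm:exact}. Let $h$ be a consistent history, with last triple $v$ and product state $z$. Apply Theorem~\ref{thm:sound} to supervisors and environments that follow $h$ and its forecasts and then continue arbitrarily. Since $h$ has positive probability under them, we obtain
\[
U(z)\le\val(\varphi|h)=y(v).
\]
If $h$ has stayed in $V^+$, Lemma~\ref{lem:complete} shows that $SV'$ guarantees safety after $h$ with probability at least $y(v)\ge U(z)$. Its next move is therefore conserving. When $h$ first leaves $V^+$, we have $U(z)=0$, and all later moves are allowed.
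\end{IEEEproof}

No fairness is required in 1). For example, the allowed moves may be chosen to optimize a second criterion, and the probability of $\varphi$ remains optimal.

\section{Reinforcement Learning without Discounting}
\label{sec:rl}

Let $D$ be an SDES for which $S$, $\Xi$, and $L$ are known and $P$ is unknown. Take $r=1$ and $2^\ell>M$, so that a move is a pair $(\xi,\hat s)$. The learner stores the set $O$ of observed transitions, initially empty, and counts $k(s,\xi)$. It keeps an entry $Q(s,F,\xi,\hat s)$ for each $F\ne\bot$ and each $(s,\xi,\hat s)\in O$. It processes a sample $(s,\xi,s')$ as follows.
\begin{enumerate}
\item If $(s,\xi,s')\notin O$, add it to $O$, set all entries to $1$, and set all counts to $0$.
\item Otherwise, increment $k(s,\xi)$ and put $\alpha=1/k(s,\xi)$. For all $F$ and all $\hat s$ with $(s,\xi,\hat s)\in O$, update simultaneously
\[
Q(s,F,\xi,\hat s)\leftarrow(1-\alpha)Q(s,F,\xi,\hat s)+\alpha\hat U(s',F').
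\]
\end{enumerate}
Here $F'=\Delta(F,(L(s),1,o))$, where $o=\hit$ if and only if $s'=\hat s$. We put $\hat U(s',\bot)=0$. For $F'\ne\bot$, $\hat U(s',F')$ is the largest entry at $(s',F')$, or $1$ if there is no entry yet.

\begin{assumption}
\label{as:explore}
Each pair $(s,\xi)$ is selected on the basis of the past, and $s'$ is then drawn from $P(\cdot|s,\xi)$. With probability $1$, every pair is selected infinitely often.
\end{assumption}

\begin{theorem}
\label{thm:rl}
For an SDES, under Assumption~\ref{as:explore} and $2^\ell>M$, the following holds with probability $1$. The estimate $\hat U(z^I)$ converges to $\val(\varphi)$, and after finitely many samples every supervisor that is greedy for the current table is optimal for $\varphi$.
\end{theorem}

\begin{IEEEproof}
The time at which $O$ becomes the set of all possible transitions is an almost surely finite stopping time. The last reset occurs then. Afterwards, the method is Q-learning on $D^\otimes$ started from the table $1$.

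Let $W$ be the set of states from which $\bot$ can be avoided surely. Each state of $W$ has a move whose successors all lie in $W$. By induction, the entries of these moves stay equal to $1$, as in the first learning stage of \cite{OUS}. Thus $\hat U=1$ on $W$ at all times.

We may therefore regard the states of $W$ as terminal with reward $1$, and $\bot$ as terminal with reward $0$. A move at a state of $W$ that can leave $W$ is regarded as an extra state with one action and no incoming transitions. In this finite problem, every stationary policy terminates almost surely. Otherwise it would have a recurrent class outside $W\cup\{\bot\}$, and this class would be contained in $W$ by definition. It follows that the optimal reward from a state $z$ equals $U(z)$.

When every stationary policy terminates, undiscounted Q-learning converges almost surely, provided that the samples are unbiased and the step sizes of each entry satisfy $\sum\alpha=\infty$ and $\sum\alpha^2<\infty$. Simultaneous updates are permitted \cite{Tsi,BT}. Hence each entry converges to the expectation in (\ref{eq:bellman}), and $\hat U(z^I)\to U(z^I)=\val(\varphi)$. As there are finitely many entries, all greedy moves are eventually conserving, and Theorem~\ref{thm:perm} applies.
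\end{IEEEproof}

The method records which transitions occur, as does that of \cite{Le}. It estimates no transition probabilities and has no parameter that depends on them.

\section{Necessity of Colors and Forecasts}
\label{sec:lower}

\subsection{The Number of Colors}

We show that no other way of evaluating traces can save a color. An \emph{$r$-color monitor} is any safety language $\Theta$ over $\Sigma\times[r]\times\{\hit,\miss\}$. That is, an infinite trace belongs to $\Theta$ whenever each of its prefixes is a prefix of a member of $\Theta$. It need not be $\omega$-regular. It is \emph{sound} for $\varphi$ if $Pr(\Theta\wedge\neg\varphi)=0$ for all plants, forecasting supervisors, and environments.

\begin{theorem}
\label{thm:colors}
For an $\omega$-regular specification $\varphi$ and $r\ge1$, the following are equivalent.
\begin{enumerate}
\item $\ind(\varphi)\le r$.
\item For every plant, there are a sound $r$-color monitor $\Theta$ and a forecasting supervisor $SV$ with $\val_{SV}(\Theta)=\val(\varphi)$.
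\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Theorems~\ref{thm:sound} and~\ref{thm:exact} show that 1) implies 2). For the converse, suppose $\ind(\varphi)>r$, and take $w,u_1,\dots,u_{2r}$ from Proposition~\ref{prop:known}.

\emph{A plant of value one.} The plant $D$ has one pattern at each state. It consists of an initial deterministic path labeled by $w$ and $2(r+1)$ disjoint deterministic \emph{branches}. One branch, the \emph{exit}, is a cycle that spells $u_{2r}^\omega$. The others are finite paths. The last state of each finite path, including the initial one, is a \emph{junction}. At a junction, the environment picks a mode in $\{0,\dots,r\}$. Each mode has two branches of its own and enters each with probability $1/2$:
\begin{itemize}
\item mode $0$ has the exit and a branch labeled by $u_1$;
\item mode $i$, for $0<i<r$, has branches labeled by $u_{2i}$ and $u_{2i+1}$;
\item mode $r$ has two branches, both labeled by $u_{2r}$.
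\end{itemize}
A play that takes the exit satisfies $\varphi$. On almost every other play, the least mode $i$ used infinitely often is positive, and the least index occurring infinitely often is $2i$. So $\val(\varphi)=1$.

Suppose that $\val_{SV}(\Theta)=1$. Every history of $D$ has positive probability under some environment, and $\Theta$ is a safety language. So the trace of every play of $D$ under $SV$ belongs to $\Theta$. We show that $\Theta$ is not sound.

\emph{A plant that imitates it.} Let $D'$ be the same as $D$, except that the modes at a junction are all pairs of distinct branches. Such a mode enters either branch with probability $1/2$. Since each branch belongs to one mode of $D$, each history of $D'$ has the same state sequence as a unique history of $D$.

We define an environment and a forecasting supervisor on $D'$. Away from junctions, the supervisor copies $SV$. At a junction, consider the $r+1$ forecasts of $SV$ after the corresponding history of $D$. Two modes $i<i'$ have the same color $j$. Take the branch of mode $i$ labeled by $u_{2i+1}$. Take also the branch of mode $i'$ whose outcome under $SV$ is the opposite one. This second branch is not the exit, and its index is at least $2i+2$. The environment picks this pair. The supervisor forecasts, with color $j$, the branch of the pair that would be a hit in $D$.

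Whichever branch is drawn, the step has the same label, color, and outcome as in $D$. So all resulting traces belong to $\Theta$. Let $i^*$ be the least value of $i$ selected infinitely often. Eventually all indices are at least $2i^*+1$. Almost surely, $2i^*+1$ occurs infinitely often, since it has conditional probability $1/2$ whenever $i=i^*$. Hence $Pr(\Theta\wedge\neg\varphi)=1$ on $D'$.
\end{IEEEproof}

In particular, one color suffices against an adversary exactly for the specifications that have a deterministic B\"uchi automaton. The formula $\mathbf{GF}a\Rightarrow\mathbf{GF}b$ needs two colors.

\subsection{The Cost of Omitting Forecasts}

In a non-stochastic reachability game, a step counter of linear size admits all memoryless winning strategies and only winning ones; see \cite{BJW}. We show that this fails with random transitions, even if the automaton is designed for the plant.

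A \emph{shield with $\kappa$ signals} for a plant is a deterministic finite automaton with a rejecting sink. At step $t$, it reads $(s_t,\xi_t,\lambda_t,a_t,s_{t+1})$. The signal $a_t\in[\kappa]$ is chosen by the supervisor after $\lambda_t$ and before $s_{t+1}$. The shield is \emph{sound} if, for all supervisors, signals, and environments on this plant, the probability of violating $\varphi$ without being rejected is $0$. It \emph{admits} a supervisor if, for some choice of signals, it rejects no history consistent with that supervisor. The case $\kappa=1$ is an ordinary safety automaton.

\begin{theorem}
\label{thm:signals}
For all $N\ge1$ and $d\ge2$, there is a plant with $Nd+2$ states and an adversarial environment such that the following holds for $\varphi=\mathbf{F}\,goal$. Every sound shield with $\kappa$ signals that admits all memoryless optimal supervisors has at least $(d/\kappa)^N$ states. For $\kappa=d$, there is such a shield whose number of states is polynomial in $Nd$.
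\end{theorem}

\begin{IEEEproof}
At $s^I$, the environment picks $i\in[N]$, and the plant moves to $(i,k)$ with $k$ uniform in $[d]$. There, the supervisor either returns to $s^I$ or moves to the absorbing goal. For $\gamma\in[d]^N$, let $SV_\gamma$ move to the goal exactly at the states $(i,\gamma_i)$. Each $SV_\gamma$ is memoryless and has value $1$.

For the upper bound, $\ind(\varphi)=1$, and a forecast is one of at most $d$ signals. Theorem~\ref{thm:sound} and 1) of Theorem~\ref{thm:exact}, with $m=1$ and a fixed cBA, give the required shield.

For the lower bound, suppose that a shield with fewer than $(d/\kappa)^N$ states admits every $SV_\gamma$, and fix the corresponding signals. For a shield state $q$, let $I(q)$ be the set of $\gamma$ such that some history of $SV_\gamma$ ending in $s^I$ leads the shield to $q$. For each $\gamma\in I(q)$, fix such a history. Let $a(q,\gamma)\in[\kappa]^N$ list the signals that $SV_\gamma$ sends after it for the $N$ modes.

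Start with $\Gamma=[d]^N$. While some $q$ satisfies $0<|I(q)\cap\Gamma|\le\kappa^N$, remove $I(q)$ from $\Gamma$. Each state is used at most once, so $\Gamma$ stays nonempty. Call $q$ \emph{alive} if $I(q)$ meets the final set $\Gamma$. The initial state is alive and the sink is not.

If $q$ is alive, then $|I(q)\cap\Gamma|>\kappa^N$. So this set contains $\gamma\ne\gamma'$ with $a(q,\gamma)=a(q,\gamma')$. Let the environment pick $i$ with $\gamma_i\ne\gamma'_i$, and let the supervisor send the common signal. Whichever state $(i,k)$ is drawn, at least one of $SV_\gamma$ and $SV_{\gamma'}$ returns to $s^I$. The supervisor copies that decision and its signal. The shield then reaches a state $q'$ such that $I(q')$ contains $\gamma$ or $\gamma'$, so $q'$ is alive.

Repeating this, no play is rejected and no play reaches the goal. Hence the shield is not sound.
\end{IEEEproof}

With $d=2$, one bit of forecast per step reduces the number of states from at least $2^N$ to a polynomial.

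\section{Example}
\label{sec:ex}

Let $\varphi=\mathbf{GF}a$. Its cBA has an initial state $x_0$ with a loop on both letters and a rejecting state $x_1$. On the letter $\emptyset$, both states have a transition to $x_1$. On the letter $\{a\}$, runs in $x_1$ end.

Consider an SDES with states $s^I$, $s_1$, $s_2$, and $s_3$, of which $s^I$ and $s_1$ are labeled by $\{a\}$. From $s^I$, it moves to $s_1$ with probability $p\in(0,1)$ and otherwise to the absorbing state $s_3$. From $s_1$ and $s_2$, it moves to each of these two states with probability $1/2$. Then $\val(\varphi)=p$. Almost every play contains arbitrarily long blocks of the letter $\emptyset$. So the $K$-co-B\"uchi condition has probability $0$ for every $K$.

Now let the root of $T$ have two children: a leaf $c_0$, followed by a node with leaves $c_1$ and $c_2$. The supervisor forecasts $s_1$ whenever it is a possible successor. A run that stays in $x_0$ keeps the counter $c_0$, and a run that enters $x_1$ gets the counter $c_1$. While the run stays in $x_1$, a miss sets the counter to $c_1$ and a hit advances it.

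Within $\{s_1,s_2\}$, a hit is followed by the letter $\{a\}$, which ends every run in $x_1$. So no counter exceeds $c_2$. At $s_3$, the only possible forecast always hits, and a counter passes through $c_0,c_1,c_2,\infty$. Hence $Pr(\Safe_T)=p$. Three counter values give the exact answer.

\section{Conclusion}

This paper showed that bounded synthesis becomes exact for finite, fully observed stochastic systems and games when the supervisor forecasts random transitions. The safety automaton is a subset construction with tree counters, and the size needed for exactness does not depend on the transition probabilities. From it we obtained permissive optimal supervisors and, for SDESs, learning without discounting. We also determined the number of colors needed against an adversary and proved an exponential lower bound for permissive shields without forecasts. It remains to find the least counter range, to extend the learning result to adversarial environments, and to evaluate the method experimentally.

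\end{document}
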